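# ON A PROBLEM OF CONCAVE PROGRAMMING WITH UNEQUAL CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $n$ concave functions of one variable, plus linear holding and backlogging charges, is minimized under two-sided bounds on the partial sums and capacities $0\le x_i\le c_i$ that take $m$ distinct values. Three deterministic bounds on the number of arithmetic operations and function evaluations are proved. Up to logarithmic factors they are:

- $n^{m+1}+P$ for real data, fixed $m$, and piecewise linear functions with $P$ pieces in all (the previous exponent was $m+2$);
- $m\sum c_i$ for arbitrary concave functions and integer capacities, bounds and demands;
- $n^2\Delta^2$ for arbitrary concave functions, real bounds and demands, convex charges, and integer capacities at most $\Delta$.

**1.** Consider the problem of minimizing a separable concave function,

$$\min_{x\in\Omega}\ \sum_{i=1}^n f_i(x_i), \tag{1}$$

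on a polyhedron $\Omega$. A local minimum need not be global, so an efficient method must rely on the form of $\Omega$.

Zukhovitskii, Polyak and Primak ⁽¹⁾ treated the polyhedron $x_i\ge0$, $x_1+\dots+x_i\le\alpha_i$. They reduced (1) to a shortest path in a network with $O(n^2)$ arcs. Their problem is a form of the lot-sizing problem ⁽²⁾, and for linear costs with a fixed charge it is now solved in $O(n\log n)$ operations ⁽³⁾.

With capacities $x_i\le c_i$ the problem is NP-hard ⁽⁴⁾. For equal capacities, the bound $O(n^4)$ of ⁽⁵⁾ was lowered to $O(n^3)$ in ⁽⁶⁾. For $m$ distinct capacities, ⁽⁷⁾ gives $O(n^{2m+3})$. The exponent $m+2$ was reached for piecewise linear costs in ⁽⁸⁾, and recently for piecewise concave costs in ⁽⁹⁾; see also ⁽¹⁰⁾. As far as we know, no smaller exponent has been published for any $m\ge2$, even for linear costs with a fixed charge. For integer data, piecewise linear costs with $P\ge n$ pieces in all, and total demand $d_n$, the standard bound is $O(Pd_n)$ ⁽¹¹⁾. Like the method of ⁽¹⁾, the methods of ⁽⁹⁻¹¹⁾ run through the possible values of the partial sum once for each coordinate.

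Here this repeated scan is avoided. For piecewise linear concave costs the exponent falls from $m+2$ to $m+1$ (Theorem 1). For integer data and arbitrary concave costs, $O(mL\log^3L)$ operations suffice, where $L=\sum c_i$ (Theorem 2). When total demand and total capacity are comparable, this replaces the factor $P\ge n$ of ⁽¹¹⁾ by $m\log^3L$. Finally, the quadratic bound of ⁽¹⁾, for arbitrary concave functions and real $\alpha_i$, is extended to unequal bounded integer capacities at the price of one logarithm (Theorem 3).

We do not cover the nonconcave production costs or the nonlinear holding costs allowed in ⁽⁷⁻⁹⁾ and ⁽¹¹⁾. Nor do we claim a faster solution of the problem without capacities.

**2.** Let $n\ge2$, and let $f_i$ be a finite concave function on $[0,c_i]$, where $c_i>0$. Jumps at the endpoints are allowed. Put $X_0=0$ and $X_i=x_1+\dots+x_i$; capital letters will denote the partial sums of other vectors as well. The problem is

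$$\min_{x\in\Omega}F(x),\qquad F(x)=\sum_{i=1}^n\bigl(f_i(x_i)+h_i(X_i)\bigr), \tag{2}$$

$$\Omega=\{x:\ 0\le x_i\le c_i,\ \ \beta_i\le X_i\le\alpha_i\ \ (i=1,\dots,n)\},$$

where

$$h_i(X)=h_i^+\max(X-d_i,0)+h_i^-\max(d_i-X,0),\qquad d_1\le\dots\le d_n.$$

We assume $\Omega\neq\emptyset$. As above, $m$ is the number of distinct $c_i$ and $L=\sum c_i$. An arithmetic operation on real numbers, a comparison, a memory access, or an evaluation of $f_i$ counts as one operation.

The problem of ⁽¹⁾ is the case $h_i=0$, $c_i=\alpha_n$, $\beta_i\in\{0,\alpha_i\}$. In its application to the unification of parts, $c_i$ limits the number of parts of type $i$ that can be made. In lot sizing, $x_i$ is the output of period $i$, $d_i$ is the cumulative demand, and $h_i^\pm$ are the unit costs of holding and backlogging. The numbers $\alpha_i$ and $\beta_i$ limit the stock and the backlog.

Some normalizations are convenient. Subtracting constants, we take $f_i(0)=0$. Replacing $\alpha_i$ by $\min_{j\ge i}\alpha_j$ and $\beta_i$ by $\max_{j\le i}\beta_j$ does not change $\Omega$. Moving each of $\alpha_i,\beta_i,d_i$ to the nearest point of $[0,L]$ preserves $\Omega$ and changes $F$ by a constant. Thus *the sequences $\alpha,\beta,d$ are nondecreasing and lie in $[0,L]$*.

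**3.** We begin with the known structure of the vertices ⁽⁵⁾, ⁽¹⁰⁾, in a form that permits the coordinates to be added in any order. Let $D$ consist of $0$ and all $\alpha_i,\beta_i,d_i$. Let $\Sigma$ be the set of all subset sums of $c_1,\dots,c_n$. Fix a finite set $G$ containing $D+\Sigma$ and $D-\Sigma$.

The hyperplanes $X_i=d_i$ cut $\Omega$ into polytopes on each of which $F$ is concave. Hence some vertex $x^*$ of one of them is optimal. Call an index $i$ *tight* if $i=0$ or $X_i^*\in\{\alpha_i,\beta_i,d_i\}$, and *fractional* if $0<x_i^*<c_i$.

If $i<j$ are fractional, then $[i,j)$ contains a tight index. Otherwise both points $x^*\pm\varepsilon(e_i-e_j)$ would lie in the same polytope for small $\varepsilon$. Similarly, the points $x^*\pm\varepsilon e_i$ show that $[i,n]$ contains a tight index whenever $i$ is fractional.

Suppose that $s<t$ and no index strictly between them is tight. Let $J\subseteq(s,t]$ be a set of indices, put $z=X_s^*+\sum_{i\in J}x_i^*$, and let $u\le s$ be the last tight index. If $(u,s]\cup J$ has no fractional index, then $z\in X_u^*+\Sigma$. If it has one, then there is a first tight index $v\ge t$, and $(u,v]$ has no other fractional index. In that case

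$$z=X_v^*-\sum_{i\in(s,v]\setminus J}x_i^*\in X_v^*-\Sigma.$$

This proves

**Lemma 1.** *If no index strictly between $s$ and $t$ is tight, then $X_s^*+\sum_{i\in J}x_i^*\in G$ for every $J\subseteq(s,t]$. In particular, taking $t=s+1$, all $X_i^*$ belong to $G$.*

**4.** A matrix $(E_{ij})$ is called *Monge* if $E_{ij}+E_{i'j'}\le E_{ij'}+E_{i'j}$ whenever $i<i'$ and $j<j'$. By ⁽¹²⁾, the leftmost minima of all rows of a $p\times q$ Monge matrix can be found with $O(p+q)$ operations and inspections of entries. The following use of this fact is standard; compare ⁽⁹⁾.

Let $A,B$ be finite sets of reals with $|A|+|B|=N$. Let $V$ be a real function on $A$, and let $\varphi$ be concave on a segment $T$. For $b\in B$, the points $a\in A$ with $b-a\in T$ are consecutive in the sorted set $A$. They therefore form $O(\log 2N)$ dyadic blocks of it.

For each dyadic block, form the matrix $V(a)+\varphi(b-a)$. Its columns are the points of the block in increasing order, and its rows are the points $b$ using that block, in decreasing order. Concavity makes this matrix Monge. The matrices have $O(N\log2N)$ rows and columns in all, and we obtain

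**Lemma 2.** *The minimum of $V(a)+\varphi(b-a)$ over $a\in A\cap(b-T)$ and its least minimizer can be found for all $b\in B$ with $O(N\log2N)$ operations and evaluations of $\varphi$.*

Next we merge many coordinates of equal capacity into one. Let $g_1,\dots,g_k$ be concave on $[0,c]$, with $g_i(0)=0$. Their *profile* is

$$\Phi(z)=\min\Bigl\{\sum g_i(x_i):\ \sum x_i=z,\ 0\le x_i\le c\Bigr\},\qquad 0\le z\le kc.$$

Number the functions so that the values $\sigma_i=g_i(c)$ are nondecreasing, and put $S_j=\sigma_1+\dots+\sigma_j$. The minimum is attained at a vertex, where at most one coordinate differs from $0$ and $c$. Hence, for $0\le j<k$ and $0\le r\le c$,

$$\Phi(jc+r)=\min\Bigl\{S_j+\min_{i>j}g_i(r),\ \ S_{j+1}+\min_{i\le j}\bigl(g_i(r)-\sigma_i\bigr)\Bigr\}, \tag{3}$$

where an empty minimum is $+\infty$. Thus $\Phi$ is concave on each segment $[jc,(j+1)c]$, and $\Phi(jc)=S_j$.

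Put $\delta(z)=\Phi(z+c)-\Phi(z)$, so that $\delta(jc)=\sigma_{j+1}$. Let $jc<z<(j+1)c$ with $0\le j\le k-2$. An optimal vertex for $z$ has $j+1$ nonzero coordinates, so one of its first $j+2$ coordinates is zero and can be raised to $c$. An optimal vertex for $z+c$ has $j+1$ coordinates equal to $c$; one of these has number at least $j+1$ and can be lowered to zero. Consequently

$$\sigma_{j+1}\le\delta(z)\le\sigma_{j+2}.$$

Take $M\ge\max|\sigma_i|$ and extend $\Phi$ to the whole line by

$$\Phi(z)=\Phi(z-c)+M\quad(z>kc),\qquad \Phi(z)=\Phi(z+c)+M\quad(z<0).$$

On each of $[-c,0]$ and $[kc,(k+1)c]$, the extension is a translate of a concave piece with its value at one endpoint possibly lowered. It is therefore concave there, and the further pieces are translates of these two.

Also, $\delta(z)=-M$ for $z<0$ and $\delta(z)=M$ for $z>(k-1)c$. Hence $\delta(z)\le\delta(z')$ whenever $[z,z']$ contains a multiple of $c$. Adding such inequalities for $z+lc$ and $z'+lc$, $l=0,1,\dots$, gives

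**Lemma 3.** *The extended profile is concave on every segment $[jc,(j+1)c]$, $j\in\mathbb Z$. If $w$ is a positive multiple of $c$ and $[z,z']$ contains a multiple of $c$, then*

$$\Phi(z+w)-\Phi(z)\le\Phi(z'+w)-\Phi(z'). \tag{4}$$

**5.** The central step is to pass through all $k$ coordinates at once. When $x_i\in\{0,c\}$, this is a known device for the knapsack problem ⁽¹³⁾: the residues modulo $c$ do not interact, and on each of them the profile is convex. Here the fractional coordinate links all the residues, and $\Phi$ is in general neither convex nor concave. We shall use (4) twice, once for the initial points and once for the final points.

**Lemma 4.** *Let $A,B$ be finite sets of reals, let $V$ be a real function on $A$, and put $N=|(A\cup B)+\{0,c,\dots,(k-1)c\}|$. The values*

$$\min\{V(a)+\Phi(b-a):\ a\in A,\ 0\le b-a\le kc\},\qquad b\in B, \tag{5}$$

*together with minimizers, can be found with $O(N\log^22N)$ operations and evaluations of $\Phi$ on $[0,kc]$.*

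*Proof.* First suppose that $A\ne\emptyset$, that $A\cup B\subset[0,2kc)$, and that the points of $A\cup B$ have $R$ distinct residues $r\in[0,c)$ modulo $c$. Call $[pc,(p+1)c)$ *cell $p$*, and store each point with its cell number and residue. Enlarge $B$ to all points of $[0,2kc)$ with these $R$ residues.

Use the extended profile, with $M$ so large that expressions $lM+v$ are compared first by $l$ and then by $v$. Such expressions are stored as pairs. Put $E(a,b)=V(a)+\Phi(b-a)$, and let $a(b)$ be the least minimizer of $E(\cdot,b)$ on all of $A$. It suffices to find every $a(b)$, since $a(b)$ solves (5) whenever the set in (5) is nonempty. We need two rules.

*Rule 1. If $b<b'$ have the same residue, then $a(b')>a(b)-c$.*

Write $a=a(b)$ and $a'=a(b')$, and suppose that $a'\le a-c$. Then $[b-a,b-a']$ contains a multiple of $c$. Inequality (4) with $w=b'-b$ gives

$$E(a,b')-E(a',b')\le E(a,b)-E(a',b).$$

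The right side is negative because $a$ is the least minimizer for $b$. This contradicts the choice of $a'$.

*Rule 2. Let $b_0$ and all points of a nonempty set $A'\subseteq A$ have the same residue, and let $a_0$ be the least minimizer of $E(\cdot,b_0)$ on $A'$. Let $b$ be a point of any residue with $a(b)\in A'$. Then $a(b)\ge a_0$ if $b\ge b_0$, and $a(b)\le a_0$ if $b\le b_0$.*

For $a<\tilde a$ in $A'$, put $\psi(b)=E(a,b)-E(\tilde a,b)$. Both $w=\tilde a-a$ and $b_0-\tilde a$ are multiples of $c$. By (4), $\psi(b)\ge\psi(b_0)$ for $b\ge b_0$, and $\psi(b)\le\psi(b_0)$ for $b\le b_0$. If $\tilde a=a_0$, then $\psi(b_0)>0$, so $a\neq a(b)$ for $b\ge b_0$. If $a=a_0$, then $\psi(b_0)\le0$, so $\tilde a\ne a(b)$ for $b\le b_0$. This proves the rule.

We now proceed by bisection. A *task* consists of a nonempty interval $Q$ of cell numbers and, for each residue $r$, a set $A_r\subseteq A$ of points of residue $r$ and an interval $J_r$ of cell numbers. The following condition is maintained:

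> If $b\in B$ has its cell in $Q$ and has residue $r$, then $a(b)$ belongs to $\bigcup_{r'}A_{r'}$ and has its cell in $J_r$.

Initially $Q=J_r=\{0,\dots,2k-1\}$ and the sets $A_r$ partition $A$.

Let $q$ be the middle element of $Q$, and put $b_r=qc+r$. For each $p\in\bigcup_r J_r$, take the points of $\bigcup_r A_r$ in cell $p$ and the points $b_r$ with $p\in J_r$. Their differences lie in $[(q-p-1)c,(q-p+1)c]$, and $\Phi$ is concave on each half of this segment. Apply Lemma 2 to both halves. By the maintained condition, comparing the results over $p$ yields every $a(b_r)$. Let $p_r$ be its cell. For each nonempty $A_r$, also find by inspection the least minimizer $a_r$ of $E(\cdot,b_r)$ on $A_r$.

Form the two tasks

$$Q\cap(-\infty,q),\qquad A_r\cap(-\infty,a_r],\qquad J_r\cap(-\infty,p_r+1];$$

$$Q\cap(q,\infty),\qquad A_r\cap[a_r,\infty),\qquad J_r\cap[p_r-1,\infty).$$

Empty sets $A_r$ stay empty, and a task with no cells is omitted. Rule 2 justifies the restriction of $A_r$, and Rule 1 that of $J_r$.

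Call $\sum_r(|A_r|+|J_r|)$ the size of a task. It is at least $R$, because each $J_r$ is nonempty. Apart from its descendants, a task of size $S$ costs $O(S\log2S)$. The initial size is at most $4kR$, each bisection increases the total size by at most $4R$, and there are at most $2k$ bisections. So the tasks of any one depth have total size at most $12kR$. There are $O(\log2k)$ depths, and the whole cost is $O(kR\log^22kR)$.

For general $A,B$, cover $B$ from left to right by disjoint intervals $[b,b+kc)$ with $b\in B$. For each of them apply the above, after a translation, to the part of $B$ in it and the part of $A$ in $[b-kc,b+kc)$. If these parts have $R$ residues, then the set defining $N$ has at least $kR$ points in $[b-kc,b+2kc)$. No point lies in more than three such intervals. Hence the numbers $kR$ sum to at most $3N$. ∎

**6.** Lemma 4 can be used as long as the partial sums stay away from $\alpha_i,\beta_i,d_i$. Near these values we shall halve the range of indices. A similar separation of interior from boundary is used for linear difference schemes in ⁽¹⁴⁾.

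A *list of stage $s$* is a set $A\subseteq G$ with a value $V(a)$ for each $a\in A$. The value must equal the cost $\sum_{i\le s}(f_i(x_i)+h_i(X_i))$ of some $(x_1,\dots,x_s)$ that has $X_s=a$ and satisfies the constraints with numbers $i\le s$. The list is *exact* if $X_s^*\in A$ and $V(X_s^*)$ is at most the cost of $(x_1^*,\dots,x_s^*)$. The list $A=\{0\}$, $V(0)=0$ is exact at stage $0$. The least value in an exact list of stage $n$ is the minimum (2).

Halve the range $(0,n]$ repeatedly, down to single indices. For each resulting range $I=(s,t]$, put $L_I=\sum_{i\in I}c_i$ and

$$C_I=\bigcup_{\theta\in\{\alpha,\beta,d\}}[\theta_{s+1}-L_I,\ \theta_t],\qquad W_I=C_I+[0,L_I].$$

If $I$ is a half of $I'$, let $H_I=G\cap W_{I'}$. For $I=(0,n]$, let $H_I=G\cap[0,L]$. The *passage through $I$* turns a list of stage $s$ into a list of stage $t$, as follows.

If $I=\{t\}$, apply Lemma 4 with $k=1$, $\Phi=f_t$ and $B=H_I$. Keep the points of $[\beta_t,\alpha_t]$ that have finite value, and add $h_t$ to their values.

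If $|I|>1$, pass the part of the list lying in $C_I$ through the first half of $I$, and pass the result through the second half.

For every other point $a$ of the list and each $\theta\in\{\alpha,\beta,d\}$, either $a>\theta_t$ or $a+L_I<\theta_{s+1}$. Any continuation from $a$ with $0\le x_i\le c_i$ has $X_i\in[a,a+L_I]$ for $i\in I$. Thus either all these continuations stay strictly above $\theta$ on $I$, or all stay strictly below it. Discard $a$ unless they stay above $\beta$ and below $\alpha$. Divide the remaining points into two groups according to the side of $d$.

Within a group, every continuation is feasible on $I$, and $h_i(X_i)=\eta_i(X_i-d_i)$. Here $\eta_i=h_i^+$ for the upper group and $\eta_i=-h_i^-$ for the lower group. The cost of a continuation is therefore

$$\sum_{i\in I}\eta_i(a-d_i)+\sum_{i\in I}g_i(x_i),\qquad g_i(x)=f_i(x)+x\sum_{l=i}^t\eta_l. \tag{6}$$

The $g_i$ are concave, and the order of the coordinates no longer matters. Add the first sum in (6) to $V(a)$, and divide $I$ into at most $m$ classes of equal capacity. For each class in turn, apply Lemma 4 with $B=H_I$ and the profile of the functions $g_i$ of that class. The finite values obtained serve as input for the next class.

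Finally, merge the results for the two groups and for the part in $C_I$, keeping the least value at each point.

We check this construction. Every value produced is the cost of a feasible continuation, so the output is a list. By induction, its points lie in $A+[0,L_I]$, where $A$ is the input set. It follows that the input $A$ to either half $I$ of a range $I'$ satisfies $A+[0,L_I]\subseteq W_{I'}$. So in every passage, the first one included,

$$G\cap(A+[0,L_I])\subseteq H_I. \tag{7}$$

Suppose the input is exact. For $|I|=1$ the output is exact by Lemma 1 and (7). If $|I|>1$ and $X_s^*\in C_I$, it is exact by induction.

In the remaining case $X_s^*$ belongs to one of the two groups, and no index of $I$ is tight. Let $J$ be the union of the classes treated so far. By Lemma 1 and (7), the point $X_s^*+\sum_{i\in J}x_i^*$ belongs to $H_I$. By induction on the classes, its value is at most

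$$V(X_s^*)+\sum_{i\in I}\eta_i(X_s^*-d_i)+\sum_{i\in J}g_i(x_i^*).$$

For $J=I$ this gives exactness, by (6). We have proved

**Lemma 5.** *The passage through $(0,n]$, started from $V(0)=0$, yields an exact list of stage $n$.*

An optimal point is recovered from the stored minimizers in (5) and from formula (3).

**7.** It remains to count the operations. Apart from the passages through its halves, a passage through $I$ uses Lemma 4 at most $2m$ times. If $I$ is a half of $I'$, the set counted in that lemma lies in

$$(G+\Sigma)\cap\bigl(W_{I'}+[0,L_{I'}]\bigr).$$

The ranges $I'=(s,t]$ of one depth are disjoint. Summing over them gives $\sum L_{I'}\le L$, and also $\sum(\theta_t-\theta_{s+1})\le L$ for each of the three nondecreasing sequences $\theta$. Hence the sets $W_{I'}+[0,L_{I'}]$ of one depth are made up of at most $3n$ segments of total length at most $12L$. For the first passage, the single segment $[0,2L]$ serves.

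Let $N^*\ge n$ bound the number of points of $G+\Sigma$ in any such family of segments, counted separately for each segment. There are $O(\log n)$ depths. Apart from constructing $G$ and preparing the profiles, the algorithm therefore needs

$$O(mN^*\log^2N^*\,\log n) \tag{8}$$

operations and evaluations of profiles.

Let the data be real and $m$ be fixed, and let $\gamma_1<\dots<\gamma_m$ be the distinct capacities. The set $G=(D+\Sigma)\cup(D-\Sigma)$ is constructed and sorted in $O(n^{m+1}\log n)$ operations. Every point of $G+\Sigma$ has the form $\theta+\sum k_j\gamma_j$, with $\theta\in D$ and integers $-n\le k_j\le2n$. Fixing $\theta,k_1,\dots,k_{m-1}$, we cover $G+\Sigma$ by at most $(3n+1)^m$ progressions of difference $\gamma_m$. A segment of length $\ell$ contains at most $\ell/\gamma_m+1$ terms of each. Since $L\le n\gamma_m$, we may take

$$N^*=15n(3n+1)^m.$$

Suppose further that each $f_i$ is given on $(0,c_i)$ as the minimum of $P_i\ge1$ affine functions, its endpoint values being given separately. Put $P=\sum P_i$. For each profile, order its functions by $\sigma_i$. For each dyadic block of this order, store the lower envelope of the affine pieces of the $g_i$, and that of the $g_i-\sigma_i$.

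An envelope of $p$ lines is built in $O(p\log2p)$ operations and evaluated by binary search. All this preparation thus costs $O(P\log^3P)$. Each of the two ranges of indices in (3) is a union of $O(\log n)$ blocks, and $\Phi(jc)=S_j$ is stored. So one value of a profile costs $O(\log^2P)$, and (8) gives

**Theorem 1.** *Let the number $m$ of distinct capacities be fixed, and let the concave functions $f_i$ be piecewise linear, given by $P$ pieces in all. Then problem (2), with arbitrary real data, is solved in $O\bigl((n^{m+1}+P)\log^5P\bigr)$ operations. For linear costs with a nonnegative fixed charge, the bound is $O(n^{m+1}\log^5n)$.*

Now let all $c_i,\alpha_i,\beta_i,d_i$ be integers, and let the $f_i$ be arbitrary concave functions. Take $G=\mathbb Z\cap[-L,2L]$. Since $n\le L$, we may take $N^*=15L$.

Profiles are needed only at integers. For each $r=0,\dots,c$, running minima over $i$ in the two directions give (3) for all $j$. A profile is therefore tabulated in $O(kc+k\log k)$ operations, which amounts to $O(L+n\log n)$ for one depth. Hence (8) gives

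**Theorem 2.** *If all $c_i,\alpha_i,\beta_i,d_i$ are integers, then problem (2), with arbitrary concave $f_i$, is solved in $O(mL\log^3L)$ operations. The implied constant is absolute.*

**Remark.** In Theorem 2, the tables of values of the $f_i$ have $L+n$ entries. The bound is nearly linear in this size for fixed $m$. It is always $O(L^{3/2}\log^3L)$, because $m(m+1)/2\le L$.

In Theorem 1, some growth of the exponent with $m$ is to be expected. Take jobs of lengths $c_i$ and weights $w_i$, numbered in the order of their due dates $\tau_i$. Put $f_i(x)=w_i$ for $x>0$, $h_i=0$, $\alpha_i=L$ and $\beta_i=c_1+\dots+c_i-\tau_i$. Then (2) asks for the least weight of tardy jobs on one machine. By ⁽¹⁵⁾, this cannot be found in time $n^{o(m/\log m)}$ unless the exponential time hypothesis fails.

**8.** In ⁽¹⁾ both the concave functions and the real numbers $\alpha_i$ are arbitrary, and neither theorem above allows both at once. We now do so, assuming that the $c_i$ are integers not exceeding an integer $\Delta$ and that the $h_i$ are convex, that is, $h_i^++h_i^-\ge0$.

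We show that some optimum lies near the optimum of a convex problem. The use of equal subset sums for this purpose is known in integer programming ⁽¹⁶⁾. What must be added is a way to move fractional coordinates by an integer total.

Put $\rho_i(x)=f_i(x)-xf_i(c_i)/c_i$. This function is concave and vanishes at $0$ and $c_i$. Let $J$ be a set of indices with $0<x_i\le c_i$ for $i\in J$ and $\sum_{i\in J}x_i\ge\Delta$. If $x_j=c_j$ for some $j\in J$, then lowering $x_j$ to zero leaves $\sum\rho_i(x_i)$ unchanged.

Otherwise each $\rho_i$, $i\in J$, has a supergradient $\lambda_i$ at $x_i$. Choose $j$ with the least $\lambda_j$. Lower $x_j$ to zero, and lower the other coordinates of $J$ by amounts $u_i\in[0,x_i]$ with total $c_j-x_j$. This is possible because $c_j\le\Delta$. We have

$$\rho_j(0)=\rho_j(c_j)\le\rho_j(x_j)+\lambda_j(c_j-x_j),\qquad \rho_i(x_i-u_i)\le\rho_i(x_i)-\lambda_ju_i.$$

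On adding these inequalities, the terms with $\lambda_j$ cancel. The same argument applies to the functions $\rho_i(c_i-x)$, and we obtain

**Lemma 6.** *If $x_i>0$ on $J$ and $\sum_Jx_i\ge\Delta$, then coordinates in $J$ can be lowered, within $[0,c_i]$, by a total belonging to $\{1,\dots,\Delta\}$, without increasing $\sum\rho_i(x_i)$. If $x_i<c_i$ on $J$ and $\sum_J(c_i-x_i)\ge\Delta$, they can be raised in the same way.*

Let $y$ minimize on $\Omega$ the convex function $\bar F(x)=F(x)-\sum\rho_i(x_i)$.

**Lemma 7.** *Problem (2) has an optimal point $x$ with $|X_t-Y_t|\le3\Delta^2$ for all $t$.*

*Proof.* A finite concave function on a segment is lower semicontinuous, so the optimal points form a compact set. Choose in it a point $x$ with the least $\sum_l|Z_l|$, where $Z_l=X_l-Y_l$. Suppose that $Z_t>3\Delta^2$, and let $s<t$ be the last index with $Z_s<\Delta^2$.

The coordinates $x_i$ with $s<i\le t$ and $x_i>y_i$ sum to at least $Z_t-Z_s>2\Delta^2$. Each is at most $\Delta$, so we can form from them $\Delta$ disjoint groups with sums in $[\Delta,2\Delta)$. Lemma 6 supplies a lowering for each group. If $Z_l\ge\Delta^2$ for all $l>t$, perform just one of these lowerings.

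Otherwise let $v>t$ be the first index with $Z_v<\Delta^2$. The numbers $c_i-x_i$ with $t<i\le v$ and $x_i<y_i$ sum to at least $Z_t-Z_v>2\Delta^2$. In the same way, they supply $\Delta$ raisings on disjoint groups.

Two sequences of $\Delta$ integers from $\{1,\dots,\Delta\}$ have nonempty subsequences with equal sums. To see this, take the $\Delta+1$ partial sums, including zero, of a sequence with the smaller total. Subtract each from the least partial sum of the other sequence that is not below it. The differences lie in $\{0,\dots,\Delta-1\}$, so two of them coincide, and this gives the subsequences. Perform the corresponding lowerings and raisings.

In either case, denote the resulting point by $x-u$. Then $U_t>0$, and for every $l$ either $U_l=0$ or $0<U_l\le\Delta^2\le Z_l$. Thus $X_l-U_l$ lies between $Y_l$ and $X_l$. Hence $x-u\in\Omega$, and $\sum|Z_l|$ has decreased.

Moreover, $u_i>0$ only where $y_i<x_i$, and $u_i<0$ only where $y_i>x_i$. Therefore $y+\varepsilon u\in\Omega$ for some $\varepsilon\in(0,1)$. Convexity gives

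$$h_l(X_l)-h_l(X_l-U_l)\ \ge\ h_l(Y_l+U_l)-h_l(Y_l)\ \ge\ \frac{h_l(Y_l+\varepsilon U_l)-h_l(Y_l)}{\varepsilon}.$$

The other terms of $\bar F$ are linear, so

$$\bar F(x)-\bar F(x-u)\ge\frac{\bar F(y+\varepsilon u)-\bar F(y)}{\varepsilon}\ge0.$$

By Lemma 6, $\sum\rho_i$ has not increased either. So $x-u$ is optimal, contrary to the choice of $x$.

The argument did not use the monotonicity of $\alpha,\beta,d$. The case $Z_t<-3\Delta^2$ therefore reduces to the one treated by the substitution $x_i\mapsto c_i-x_i$. ∎

The point $y$ is found in $O(n^2)$ operations. Indeed, the least cost of the first $t$ coordinates in the convex problem is a convex piecewise linear function of $X_t$, with at most $2t$ pieces. It arises from the preceding function by inserting a piece of length $c_t$ and slope $f_t(c_t)/c_t$, adding $h_t$, and restricting to $[\beta_t,\alpha_t]$. One then traces $y$ backwards.

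Now add to $\Omega$ the constraints

$$\lfloor Y_t\rfloor-3\Delta^2\le X_t\le\lceil Y_t\rceil+3\Delta^2.$$

By Lemma 7 the minimum is unchanged. The proof of Lemma 1 does not use monotonicity, so it applies to the new problem. Since the added bounds are integers, it gives an optimum with all $X_t\in D+\mathbb Z$.

Only $O(n\Delta^2)$ such values remain at each stage. The integer parts needed to list them are found by binary search. We pass from each stage to the next by Lemma 2 with $\varphi=f_t$, and then add $h_t$. This proves

**Theorem 3.** *Let the $c_i$ be integers not exceeding $\Delta$, and let $h_i^++h_i^-\ge0$. Then problem (2), with arbitrary concave $f_i$ and real $\alpha_i,\beta_i,d_i$, is solved in $O(n^2\Delta^2\log(n\Delta))$ operations.*

The problem of ⁽¹⁾ is a special case, on taking $\alpha_n$ as the unit of measurement.
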